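# On Replacing a Neuron by Neurons with Smaller Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear threshold function of minimal weight size $s$ cannot be computed by one gate of smaller size. We ask how many smaller gates it takes when they may be wired into an arbitrary network. Let $1<c<d$ be constants and let $q=\lceil (d-1)/(c-1)\rceil-1$. We prove that a gate with $n$ inputs and size $n^d$ costs, in the worst case, $q\log_2 n+O(\log\log n)$ gates of size at most $8n^c$. The factor 8 can be dropped unless $(d-1)/(c-1)$ is an integer. Almost all vectors of positive weights up to $n^{d-1}$ attain the bound. Thus splitting the weights into digits and propagating carries is optimal, including the leading constant. We also show that the first unit of weight is expensive. For large $n$ and every even $s$ with $n\le s\le 2^{n^{1/4}}$, we construct a function of minimal weight size $s$ that needs $\log_2 n-O(\log\log s)$ gates of size less than $s$, biases included. Yet $\log_2 n+3$ gates of size at most $14\sqrt{ns}$ suffice. The proofs bound the number of roots on which a network can have the same internal state.

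## 1 Introduction

When a neuron needs larger weights than the hardware can store, the obvious remedy is to use several neurons in its place. Bohossian and Bruck [Bohossian 95], [Bohossian 03] showed that, for a single neuron, every degree of polynomial growth of the weights gives new functions. They closed by pointing to the trade-offs between weights, gates and layers. Their hierarchy does not say how far apart its levels are. Perhaps three neurons of one level can always do the work of a neuron of the next. We measure the distance between two levels by the number of neurons needed to bridge it.

### 1.1 Linear Threshold Networks

Inputs are vectors $x\in\{-1,1\}^n$, logarithms are to base 2, and $sgn(t)$ is $1$ for $t\ge0$ and $-1$ otherwise. A vector $w\in Z^n$ has *size* $\|w\|_1$ and defines $f_w(x)=sgn(w\cdot x)$. As in [Bohossian 95], $S[f]$ is the least size of a vector defining $f$, and $\widehat{LT}^{(d)}$ is the set of functions with $S[f]\le n^d$.

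**Definition 1** (Network)
A network is a sequence of gates
$$h_j=sgn\Big(u_j\cdot x+\sum_{i<j}\beta_{ji}h_i+\theta_j\Big),\qquad 1\le j\le k,$$
with integer coefficients and output $h_k$. The size of gate $j$ is $\|u_j\|_1+\sum_i|\beta_{ji}|+|\theta_j|$. The network has depth $D$ if its gates form $D$ layers, each reading only the inputs and earlier layers.

**Definition 2** (Gate Count)
$N_T[f]$ is the least number of gates in a network that computes $f$ and whose gates all have size at most $T$.

### 1.2 Motivation

Large weights can be removed at a polynomial cost in gates and a small cost in depth [Siu 91a], [Goldmann 92], [Goldmann 93], [Amano 05], [Kilic 22]. That work concerns the gap between exponential and polynomial weights. For that gap, communication complexity shows that comparing two integers requires $\Omega(n/\log n)$ gates of polynomial size [Roychowdhury 94]. The same argument yields at most $O(\log s/\log T)$ for a function of size $s$ and gates of size $T$. Between two polynomial levels this is a constant.

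A second line of work computes majority from gates that cannot read all the inputs [Kulikov 17], [Posobin 17], [Hrubeš 19]. The closest result to ours is that of [Lecomte 22]: if each gate reads at most $T\le n^{1-\epsilon}$ inputs, then $\Omega((n/T)\log T)$ gates are needed. That proof rests on locality, which is lost once $T\ge n$. We know of no earlier superconstant lower bound between two polynomial levels.

We show that passing from size $n^d$ to size $O(n^c)$ costs
$$\Big(\Big\lceil \frac{d-1}{c-1}\Big\rceil-1\Big)\log n+O(\log\log n)$$
gates, both in the worst case and for almost all weights. For example, in the worst case a gate of size $n^4$ is worth $(1+o(1))\log n$ gates of size $n^3$, and $(2+o(1))\log n$ gates of size $8n^2$. We also strengthen the statement $S[f]=s$ itself. For even $s$ in a wide range we give a function for which lowering the size from $s$ to $s-1$ already takes a logarithmic number of gates.

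### 1.3 Approach

Large minimal weights do not by themselves make a function hard to simulate.

**Example 1** (A Minimal Function That Is Easy to Simulate)
Fix $d\ge3$. The vector built in [Bohossian 95, Theorem 8] for $s=n^d$ has a plateau of weights equal to $a$ or $a+1$, where $a=\Theta(n^{d-1})$. Its other weights are powers of two, at most $a+1$, each occurring at most four times. Hence $w\cdot x=aX+X'+X''$. Here $X$ is the sum of the plateau variables, $X'$ is the sum of those of weight $a+1$, and $X''$ comes from the powers of two. The sign of $X$ decides the output except for $O(1)$ values of $X$. For each of these values, evaluate the sum in base $2^{\lceil\log n\rceil}$. There are $O(d)$ digits, each a form of size $O(n)$, and every carry is bounded. So $O(d)$ gates of size $O(n)$ compute the function.

What is missing in Example 1 is a supply of large carries. We use weight vectors in which every power of two can be produced in many disjoint ways. The proof of the lower bound then has two steps. First, we find inputs on which all the gates of a given network depend linearly on a few integer variables. Second, we count *roots*, the inputs with $f(x)=f(-x)$, which were introduced in [Bohossian 95]. If the network has the same state on a set of roots, then it has nearly determined $q$ independent linear forms on that set, and so the set is small.

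### 1.4 Organization

Section 2 develops these two steps, constructs the hard weight vectors, and gives the simulation. Section 3 proves the main result and then the result on saving one unit of weight, together with bounds for limited depth. Section 4 lists what remains open.

## 2 Construction of Hard Functions and Small Networks

### 2.1 Mathematical setting

In this subsection $w$ has positive entries and size $s$. The *level* of an input is $\ell(x)=\lfloor w\cdot x/2\rfloor$, so $f_w(x)=1$ exactly when $\ell(x)\ge0$. For even $s$, the roots are the inputs of level 0. For odd $s$ the inputs of level 0 serve equally well.

A *step* is a vector $g\in\{-1,0,1\}^n$ whose *height* $w\cdot g$ is positive. Steps are disjoint if their supports are. A step is *off* if $x=-g$ on its support, and *on* if $x=g$ there. Switching it on adds $2g$ to $x$ and raises the level by its height.

**Definition 3** (Ladder)
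A $(b,m)$-ladder of $w$ consists of

1. pairwise disjoint steps, $m$ of height $2^i$ for each $0\le i\le b$;
2. a *ballast*: a set $Q$ of coordinates outside these steps, each of weight at most $2^{b+2}$, with total weight greater than $s/2$.

We call $w$ *rich* if it has such a ladder with $2^b\ge s/(4n)$ and $m\ge n/(500\log^3 s)$.

Fix an integer $L\ge1$ and vectors $u_1,\dots,u_k\in Z^n$ of size at most $s$. Write $[g]=(w\cdot g,u_1\cdot g,\dots,u_k\cdot g)$. A *pool* $P$ is a set of disjoint steps of equal height. We call $g\in P$ a *representative* if the subset sums of the vectors $[g']$, $g'\in P$, contain an arithmetic progression with $16L+1$ terms and difference $[g]$.

The next proof is a growth argument of a kind that goes back to [Erdős 64].

**Lemma 4** (Representatives)
Every pool with more than $16L(k+1)\log(s+1)$ steps has a representative.

**Proof.** Suppose that the pool $g_1,\dots,g_p$ has none. Let $\Sigma_i$ be the set of subset sums of $[g_1],\dots,[g_i]$. Split $\Sigma_{i-1}$ into maximal progressions with difference $[g_i]$. Each has at most $16L$ terms, and adding $[g_i]$ to its last term gives a new point of $\Sigma_i$. Hence
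$$|\Sigma_p|\ge\big(1+1/(16L)\big)^p\ge2^{p/(16L)}.$$
The steps are disjoint, so each coordinate of $\Sigma_p$ ranges over an interval of length at most $s$. Thus $|\Sigma_p|\le(s+1)^{k+1}$, and $p\le16L(k+1)\log(s+1)$. $\square$

**Lemma 5** (Integer Variables)
Let $P_0,\dots,P_r$ be mutually disjoint pools with representatives $g_0,\dots,g_r$. Suppose that their heights satisfy $\omega_0=1$, $\omega_r=2^b$ and $\omega_l/\omega_{l-1}\in\{1,2\}$. Let $Q$ be a ballast disjoint from the pools, and put
$$a_j=(u_j\cdot g_0,\dots,u_j\cdot g_r),\qquad Y=Z^{r+1}\cap[-4L,4L]^{r+1}.$$
Then there are inputs $x(y)$, $y\in Y$, equal to $1$ outside $Q$ and the pools, such that
$$\ell(x(y))=\omega\cdot y,\qquad u_j\cdot x(y)=u_j\cdot x(0)+2\,a_j\cdot y\quad(1\le j\le k).$$

**Proof.** For each pool and each $0\le i\le16L$, fix an on/off setting of its steps that realizes term number $i$ of its progression. Call this setting position $i$.

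Put every pool in position $8L$ and set all other coordinates to 1. The level is nonnegative, and it would be negative if all of $Q$ were flipped. Flip coordinates of $Q$ one at a time until the level first becomes negative. It is then at least $-2^{b+2}$, so it equals $-\sum_l d_l\omega_l$ for some integers $0\le d_l\le4$. Define $x(y)$ by moving each pool $P_l$ to position $8L+d_l+y_l$. $\square$

With $e_0,\dots,e_r$ the unit vectors, define
$$\gamma_l=\frac{\omega_l}{\omega_{l-1}}\,e_{l-1}-e_l\quad(1\le l\le r),\qquad y(t)=\sum_{l=1}^r t_l\gamma_l .$$
The $\gamma_l$ form a basis of $\omega^\perp$. They play the part of the rows of the root generator matrix of [Bohossian 95]. For integer $t\in[-L,L]^r$, both $y(t)$ and $y(t)-e_0$ lie in $Y$, and they give inputs of levels $0$ and $-1$.

We now bound the number of points $y(t)$ in a polyhedron that contains no integer point of negative level. We use the following transference theorem [Banaszczyk 93, Theorem 2.2]: for a full-rank lattice in a Euclidean space of dimension $\nu$, the covering radius times the length of a shortest nonzero dual vector is at most $\nu/2$. Slicing repeatedly along flat directions is the idea of [Lenstra 83].

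**Lemma 6** (Roots in a Cell)
Let $r=b$ and $\omega=(1,2,\dots,2^b)$. Let $a_1,\dots,a_K$ be integer vectors that span $R^{b+1}$, with $\|a_j\|_2\le H$, and let $\tau_1,\dots,\tau_K$ be integers. Suppose that $\omega\cdot y\ge0$ on
$$\Pi=\{y\in Z^{b+1}: a_j\cdot y\ge\tau_j\text{ for all }j\}.$$
Put $A=(b+1)\sqrt K$, and let $q\ge1$ be an integer with $(3AH)^q<2^b$. Then $\Pi$ contains at most $(18A)^q(2L+1)^{b-q}$ of the points $y(t)$, $t\in Z^b\cap[-L,L]^b$.

**Proof.** Let $X_0$ be the set of these points in $\Pi$, and assume that it is not empty. We construct sets $X_0\supseteq X_1\supseteq\dots\supseteq X_q$ and independent integer vectors $v_1,\dots,v_q$. Writing $V_i$ for the span of $v_1,\dots,v_i$, we require:

1. $y\mapsto v_i\cdot y$ is constant on $X_i$, and $|X_i|\ge|X_{i-1}|/(18A)$;
2. the Euclidean distance from $v_i$ to $V_{i-1}$ is at most $AH$;
3. $\omega\notin V_i$.

Start with $V_0=\{0\}$. At stage $i$, write $X=X_{i-1}$ and $V=V_{i-1}$.

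A FLAT DIRECTION. Let $\bar y$ be the mean of $X$. Put $\sigma_j(y)=a_j\cdot y-\tau_j+1$ and $\bar\sigma_j=\sigma_j(\bar y)\ge1$. Give $V^\perp$ the Euclidean norm
$$\|z\|^2=\sum_j\big(a_j\cdot z/\bar\sigma_j\big)^2 .$$
The affine space $\bar y+V^\perp$ contains $X$. Its integer points therefore form a translate of $\Lambda=Z^{b+1}\cap V^\perp$, which has full rank in $V^\perp$.

If $\|z\|<1$ and $\bar y+z$ is an integer point, then every $\sigma_j(\bar y+z)$ is a positive integer. So $\bar y+z\in\Pi$, and since $\omega\cdot\bar y=0$ we get $\omega\cdot z\ge0$. Because $\omega\notin V$, the set $\{z\in V^\perp:\|z\|<1,\ \omega\cdot z<0\}$ is an open half-ball. It contains an open ball of radius $1/2$, and its translate by $\bar y$ has no integer points. The covering radius of $\Lambda$ is thus at least $1/2$.

By transference there is a nonzero linear functional on $V^\perp$, integer on $\Lambda$, with dual norm at most $b+1$. It can be written as
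$$z\mapsto\sum_j\alpha_j\,\frac{a_j\cdot z}{\bar\sigma_j},\qquad\|\alpha\|_2\le b+1,$$
so that $\|\alpha\|_1\le A$. Since $\Lambda$ is a direct summand of $Z^{b+1}$, the functional also equals $z\mapsto v_i\cdot z$ for an integer vector $v_i\notin V$. The difference $v_i-\sum_j\alpha_ja_j/\bar\sigma_j$ lies in $V$. This gives property 2.

Each $\sigma_j$ is positive on $X$, so the mean of $|\sigma_j(y)-\bar\sigma_j|$ over $X$ is at most $2\bar\sigma_j$. Hence the mean of $|v_i\cdot(y-\bar y)|$ is at most $2A$. On at least half of $X$ this quantity is at most $4A$, and there $v_i\cdot y$ takes at most $8A+1\le9A$ values. The most frequent value defines $X_i$ and gives property 1.

THE WEIGHT VECTOR IS NOT REACHED. Suppose that $\omega\in V_i$. As $\omega$ is primitive, the lattice $V_i\cap Z^{b+1}$ has a basis $\omega,\eta_2,\dots,\eta_i$. The map $\eta\mapsto(\eta\cdot\gamma_1,\dots,\eta\cdot\gamma_b)$ has kernel $R\omega$. We can therefore choose $i-1$ of its coordinates whose determinant on $\eta_2,\dots,\eta_i$ is nonzero.

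Let $\Phi(\eta)\in R^i$ consist of $\eta\cdot e_b$ and these $i-1$ coordinates. Then $\Phi(\omega)=(2^b,0,\dots,0)$. So the determinant of $\Phi$ on the basis is a nonzero multiple of $2^b$, and the same holds for $\det(\Phi v_1,\dots,\Phi v_i)$.

The rows and columns of the matrix of $\Phi$ have $\ell_1$-norm at most 3, so its operator norm is at most 3. Replacing $v_1,\dots,v_i$ by their Gram–Schmidt vectors leaves the determinant unchanged. By property 2 and Hadamard's inequality, its absolute value is at most $(3AH)^i<2^b$. This contradiction gives property 3.

COUNTING. Since $\omega\notin V_q$, the functionals $v_1,\dots,v_q$ are independent on $\omega^\perp$. Once their values are fixed, some $q$ coordinates of $t$ are determined by the others. Therefore $|X_q|\le(2L+1)^{b-q}$, and property 1 finishes the proof. $\square$

### 2.2 Construction of rich weight vectors

Let $n$ be large and $n\le s\le2^{n^{1/4}}$.

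**Definition 7** (The Vector $w^{n,s}$)
Let $b\ge0$ be the least integer with $s\le\frac32\,2^bn$, and let $m=\lfloor n/(20(b+1))\rfloor$. Choose disjoint sets of coordinates $C_0,\dots,C_b$ with
$$|C_i|=m\quad(i<b),\qquad|C_b|=\lceil0.6\,s/2^b\rceil .$$
Coordinates in $C_i$ get weight $2^i$. The remaining coordinates get any positive integer weights that bring the size to $s$.

We check that this is possible. We have $s\ge\frac34\,2^bn$, so $0.45n\le|C_b|\le0.9n+1$, and at least one coordinate remains. If $b=0$, enough weight remains because $s\ge n$. If $b\ge1$, then $m\le n/40$ and at most $0.55n-m$ coordinates remain. The remaining weight is at least $2^b(0.3n-1-m)\ge0.55n-m$.

We also have:
$$\text{after deleting at most } n/20 \text{ coordinates, } C_b \text{ still has weight at least } 0.6s-s/15>s/2. \tag{1}$$
Taking unit vectors as steps and the rest of $C_b$ as ballast gives a $(b,m)$-ladder. Thus $w^{n,s}$ is rich.

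**Lemma 8** (Random Weights)
Let $8\le W\le2^{n^{1/4}}$, and choose $w$ uniformly from $\{1,\dots,W\}^n$. With probability tending to 1 as $n\to\infty$, the vector $w$ is rich and has size $s\ge nW/4$.

**Proof.** Let $2^b$ be the largest power of two that is at most $W/2$. Then $W<2^{b+2}$, so $2^b\ge s/(4n)$. Let $Q$ be the first $\lceil3n/4\rceil$ coordinates. By Hoeffding's inequality, with probability $1-e^{-\Omega(n)}$ the set $Q$ has weight above $s/2$, and $s\ge nW/4$.

Put $h=\lceil\log W\rceil$. Cut the other coordinates into blocks of length $h+1$, and share the blocks evenly among the $b+1\le h$ heights. We claim that a block supports a step of its assigned height $2^i$ with probability at least $1/(24h)$.

Consider the first $h$ weights of the block. The expected number of ordered pairs of subsets with equal sums is at most $2^h+4^h/W\le2\cdot4^h/W$. By Markov's inequality and Cauchy–Schwarz, with probability at least $1/2$ there are at least $W/4$ distinct subset sums. These lie in $[0,hW]$, so some half-open interval of length $W/2$ holds at least $W/(12h)$ of them. Subtracting the least one gives at least $W/(12h)$ integers in $[0,W/2)$, each a $\{-1,0,1\}$-combination of the $h$ weights. With probability at least $1/(12h)$, the last weight of the block equals $2^i$ plus one of these integers. This proves the claim.

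The blocks are independent, and each height expects at least $n/(130h^3)$ successes. By Chernoff's bound, every height gets at least half that number, except with probability $h\,e^{-\Omega(n/h^3)}=o(1)$. Finally, $s\ge nW/4$ implies $h\le\log s$. $\square$

### 2.3 Construction of small networks

The simulation is ordinary addition with carries. Each carry is found by the standard search with threshold gates, as in [Siu 91b] and [Posobin 17]. We include the proof to account for the sizes.

**Lemma 9** (Carries)
Let $B\ge2$ and $q\ge1$ be integers, and let $w\in Z^n$ have size at most $nB^{q+1}$. Then $f_w$ is computed by at most $q(\log n+2)+1$ gates of size at most $7nB$. If $q=1$, then for every $D\ge2$ it is also computed in depth at most $D$ by $O(Dn^{1/(D-1)})$ gates of that size.

**Proof.** Write $w=\sum_{i=0}^qB^iw^{(i)}$, where the entries of $w^{(i)}$ have absolute value at most $B/2$ for $i<q$. Then $\|w^{(q)}\|_1\le nB+n$. Define
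$$\kappa_0=0,\qquad\kappa_{i+1}=\lfloor(w^{(i)}\cdot x+\kappa_i)/B\rfloor .$$
We have $w\cdot x\ge0$ exactly when $w^{(q)}\cdot x+\kappa_q\ge0$.

Let $\nu=\lfloor\log n\rfloor+2$, so that $2n<2^\nu\le4n$. Suppose that $2\kappa_i$ is an integer affine form of size at most $2^\nu$ in the gates built so far. Then $F=2w^{(i)}\cdot x+2\kappa_i$ has size at most $nB+2^\nu<2^\nu B$.

We maintain a residual form $F'$ with values in $[-2^aB,2^aB)$, starting from $F'=F$ and $a=\nu$. For a chosen $1\le e\le a$, add one layer consisting of the $2^e-1$ gates
$$sgn\big(F'-2^{a-e+1}Bt\big),\qquad t\in Z,\ |t|<2^{e-1}.$$
Subtracting $2^{a-e}B$ times the sum of their outputs from $F'$ leaves a residual in $[-2^{a-e}B,2^{a-e}B)$. Replace $a$ by $a-e$ and repeat until $a=0$.

At the end $F-BC\in[-B,B)$, where $C$ is an odd-valued form of size $2^\nu-1$ in the new gates. Hence $2\kappa_{i+1}=C-1$, which is a form of the required kind. Each new gate has size at most $nB+2^\nu+2^\nu B\le7nB$. The output gate $sgn(2w^{(q)}\cdot x+2\kappa_q)$ has size at most $2nB+6n\le7nB$.

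Taking $e=1$ throughout uses $q\nu+1$ gates. For the second statement, use at most $D-1$ layers with $e\le\lceil\nu/(D-1)\rceil$. $\square$

## 3 The Main Results

### 3.1 The distance between two levels

**Theorem 10** (Main Result)
Let $n$ be sufficiently large, $T\ge n$, and $q\ge1$ an integer. Let $w\in Z^n$ have size $s$.

1. If $T\ge14n$ and $s\le n\lfloor T/(7n)\rfloor^{q+1}$, then $N_T[f_w]\le q(\log n+2)+1$.
2. If $w$ is rich and $s\ge n\,\big((T/n)\log^9s\big)^q$, then $N_T[f_w]\ge q(\log n-9\log\log s)$.

**Proof.** Part 1 is Lemma 9. For part 2, put $\lambda=\log s$. The hypothesis gives $T\le s$ and $q\le\lambda$, and we have $\log n\le\lambda$. Take a network for $f_w$ with $k$ gates of size at most $T$. We may assume that $k\le\lambda^2$ and $n>\lambda^9$, since otherwise the bound is immediate. Fix a $(b,m)$-ladder showing that $w$ is rich, and note that $b\le\lambda$.

REDUCTION. The steps are disjoint, so $\sum_g\sum_j|u_j\cdot g|\le kT$. For each height, at least $m/2$ steps therefore satisfy $\sum_j|u_j\cdot g|\le2kT/m$. Take these steps as the pool of that height, and let
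$$L=\Big\lfloor\frac m{64(k+1)\log(s+1)}\Big\rfloor=\Omega(n/\lambda^6).$$
Lemmas 4 and 5 apply with $\omega=(1,2,\dots,2^b)$. The resulting vectors $a_j$ have Euclidean norm at most
$$H=2(b+1)kT/m=O(\lambda^6T/n).$$

STATES. Call $(h_1,\dots,h_k)$ the *state* of the network. Fix a state that occurs at some input $x(y(t))$. By induction on the gates, an input has this state exactly when it satisfies $k$ inequalities. These are obtained by substituting the prescribed outputs of the earlier gates into each gate. For the inputs $x(y)$ they take the form $\pm a_j\cdot y\ge\tau_j$, with integers $\tau_j$.

Add the $2b+2$ inequalities that define $Y$. We obtain a set $\Pi$ as in Lemma 6, with $K=k+2b+2$ and $A=O(\lambda^2)$. The network outputs 1 throughout $\Pi$, so $\omega\cdot y\ge0$ there. For large $n$ we have $3AH\le\lambda^9T/(5n)$, and consequently
$$(3AH)^q\le\frac s{5n}<2^b .$$

By Lemma 6, each state accounts for at most $(18A)^q(2L+1)^{b-q}$ of the $(2L+1)^b$ values of $t$. There are at most $2^k$ states. Hence, for large $n$,
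$$2^k\ge\Big(\frac L{9A}\Big)^q\ge\Big(\frac n{\lambda^9}\Big)^q.\qquad\square$$

Part 2 uses only the bound $\|u_j\|_1\le T$. It remains true if the biases and the weights between gates are unrestricted.

**Corollary 11** (Functions with Polynomial Size)
Fix $1<c<d$, and let $q=\lceil(d-1)/(c-1)\rceil-1$ and $T=8n^c$. Then
$$q\log n-O(\log\log n)\ \le\ \max_{f\in\widehat{LT}^{(d)}}N_T[f]\ \le\ q\log n+O(1).$$
The lower bound holds for $f_w$ for all but a vanishing fraction of the vectors $w\in\{1,\dots,\lfloor n^{d-1}\rfloor\}^n$. If $(d-1)/(c-1)$ is not an integer, the same statements hold with $T=n^c$.

**Proof.** We have $q(c-1)<d-1\le(q+1)(c-1)$. The first inequality and Lemma 8 give the hypothesis of Theorem 10, part 2, for large $n$. The second gives the hypothesis of part 1 for $T=8n^c$. When it is strict, it does so for $T=n^c$ as well. $\square$

**Example 2** (Functions with Superpolynomial Size)
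Fix $c>1$ and $T=n^c$. Suppose that $\log s/\log n\to\infty$ and $\log s=n^{o(1)}$. Both parts of Theorem 10 apply to $w^{n,s}$, with values of $q$ asymptotic to $\log s/((c-1)\log n)$. The worst-case cost of a gate of size $s$ is therefore $(1+o(1))\log s/(c-1)$. Each small gate buys $c-1$ bits of precision.

### 3.2 Saving one unit of weight

Theorem 10 requires $T$ to be below $s$ by a polylogarithmic factor. For the vectors of Definition 7 with $s$ even, no gap is needed.

We use the plank theorem of [Ball 91]: given a centrally symmetric convex body $C$ and $k$ hyperplanes, some translate of $C/(k+1)$ lies in $C$ and has interior disjoint from all the hyperplanes. Plank arguments were applied to threshold circuits in [Yehuda 21].

**Theorem 12** (One Unit of Weight)
There is a constant $c_0>0$ with the following property. Let $n$ be sufficiently large, let $s$ be even with $n\le s\le2^{n^{1/4}}$, and let $f=f_w$ for $w=w^{n,s}$. Then $S[f]=s$, and
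$$N_{s-1}[f]\ge\log n-O(\log\log s).$$
Moreover, let a network of depth $D$ compute $f$ with $k$ gates.

1. If all its gates have size less than $s$, then $k^{D+2}\ge c_0\,n/\log^3s$.
2. If all its gates have size at most $s/2$, then $k^{D}\ge c_0\,n/\log^2s$.

**Proof.** Let the layers have $k_1,\dots,k_D$ gates. We may assume that $k_D=1$ and $k\le n$. We treat the two cases together, with the parameters
$$(\zeta,R)=\Big(\frac m{10k},\ k\Big)\ \text{ in case 1},\qquad(\zeta,R)=\Big(\frac n{20},\ \lceil80\ln k\rceil+1\Big)\ \text{ in case 2},$$
$$p=\Big\lfloor\frac\zeta{4(b+1+R)}\Big\rfloor,\qquad L=\Big\lfloor\frac p{32(k+1)\log(s+1)}\Big\rfloor .$$
We will show that
$$5\prod_{i=1}^D(k_i+1)>L. \tag{2}$$
This is trivial if $L=0$, so assume $L\ge1$. Every pool below consists of $p$ unit vectors from one class $C_i$, and so has a representative by Lemma 4. We identify unit vectors with coordinates.

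GATES THAT COPY $w$. Let $C=C_0\cup\dots\cup C_b$, and start with $E=\emptyset$. Suppose that for some unmarked gate $j$, the vector $u_j$ agrees with an integer multiple of $w$ on all but at most $m/(10k)$ coordinates of $C\setminus E$. Then mark the gate and add those coordinates to $E$. Repeat as long as possible.

At the end $|E|\le m/10$. On $C\setminus E$, each marked gate agrees with an integer multiple of $w$. Each unmarked gate differs from every integer multiple of $w$ on more than $m/(10k)$ coordinates of $C\setminus E$.

Choose one pool in each $C_i\setminus E$; there is room, since $p\le n/(80(b+1))$. Let $i_0$ be the representative of the pool in $C_0$, and put $\mu_j=u_{j,i_0}$. A marked gate agrees with $\mu_jw$ on $C\setminus E$.

WITNESSES FOR THE OTHER GATES. For each unmarked gate with $\mu_j\ne0$, define
$$Z_j=\begin{cases}\{i\in C\setminus E:\ u_{ji}\ne\mu_jw_i\}&\text{if }|\mu_j|\le4,\\[2pt]\{i\in C_b\setminus E:\ |u_{ji}|\le2^{b+1}\}&\text{if }|\mu_j|>4.\end{cases}$$
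We claim that $|Z_j|\ge\zeta$. Recall that $s\le\frac53\,2^b|C_b|$.

- If $|\mu_j|>4$, then $\|u_j\|_1<s$ implies that at least a sixth of $C_b$ has $|u_{ji}|\le2^{b+1}$. So $|Z_j|\ge|C_b|/6-|E|\ge n/20\ge\zeta$.
- If $|\mu_j|\le4$ in case 1, the claim holds because the gate is unmarked.
- If $|\mu_j|\le4$ in case 2, then at least a sixth of $C_b$ has $|u_{ji}|<2^b$. Again $|Z_j|\ge n/20$.

We now add at most $R$ pools, so that each $Z_j$ contains a representative. All the pools together use at most $\zeta/4$ coordinates.

At any stage, consider the sets $Z_j$ that contain no representative yet. Each has at least $\zeta/2$ unused coordinates. By averaging, at least $\zeta/4$ unused coordinates each belong to a fraction at least $\zeta/(4n)$ of these sets. At least $p$ such coordinates lie in one class, and we make $p$ of them a pool. Its representative serves that fraction of the sets, and in particular at least one. The process ends within $k$ stages in case 1. In case 2 the fraction is $1/80$, so it ends within $R$ stages there too.

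Order the pools by height, with that of $i_0$ first. Let $Q$ be $C_b$ with $E$ and the pools removed. By (1), $Q$ is a ballast. Apply Lemma 5, and put
$$\delta_j=(a_j\cdot\gamma_1,\dots,a_j\cdot\gamma_r).$$
We have $a_{j0}=\mu_j$ and $a_{j,l-1}/\omega_{l-1}-a_{jl}/\omega_l=\delta_{jl}/\omega_l$. Hence $|a_{jl}/\omega_l-\mu_j|\le\|\delta_j\|_1$ for every $l$.

Apply this to a representative in $Z_j$. If $0<|\mu_j|\le4$, it shows that the integer vector $\delta_j$ is nonzero. If $|\mu_j|>4$, it gives $\|\delta_j\|_1\ge|\mu_j|-2$. Thus
$$|\mu_j|\le4\|\delta_j\|_1\qquad\text{for every unmarked gate.} \tag{3}$$

MARKED GATES CANNOT SEPARATE THE TWO LEVELS. Fix the outputs of the gates that precede a marked gate $j$. On inputs equal to 1 outside $C\setminus E$, its argument has the form $\mu_j\,w\cdot x+\theta$ for a constant $\theta$. These inputs include every $x(y)$ and also the all-ones vector. The gate has size less than $s$, so the all-ones vector gives
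$$|\mu_js+\theta|<s .$$
Since $s$ is even, the argument equals $\theta$ at level 0 and $\theta-2\mu_j$ at level $-1$. For the two outputs to differ, we need either $\mu_j>0$ and $\theta\ge0$, or $\mu_j<0$ and $\theta<0$. Both contradict the displayed inequality.

A ROOT FAR FROM ALL GATES. Once the outputs of the earlier layers are fixed, the argument of gate $j$ at $x(y(t))$ is an affine function of $t$ with gradient $2\delta_j$. Extend it to real $t$.

Start with the cube $[-L,L]^r$ and apply the plank theorem to each layer in turn, ignoring the constant functions. After each layer we have an open cube on which the outputs of that layer are fixed. We end with an open cube of half-side $L/\prod_i(k_i+1)$ on which none of the nonconstant functions vanishes.

Suppose that this half-side is at least 5, and let $t$ be an integer point nearest to the centre. The closed cube of half-side 4 around $t$ lies in our open cube. So at $x(y(t))$, every gate with $\delta_j\ne0$ has an argument of absolute value greater than $8\|\delta_j\|_1$.

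Now move from $x(y(t))$ to $x(y(t)-e_0)$. This changes $u_j\cdot x$ by $-2\mu_j$. We see by induction on $j$ that no gate changes its output. For unmarked gates this follows from (3), and for marked gates from the previous part. But the level drops from $0$ to $-1$, so $f$ changes. This contradiction proves (2).

CONCLUSION. We have $b=O(\log s)$, $m=\Omega(n/(b+1))$ and $\log k\le\log s$. Therefore $L+2=\Omega(n/(k^3\log^3s))$ in case 1, and $L+2=\Omega(n/(k\log^2s))$ in case 2. Since $\prod_i(k_i+1)\le2k^{D-1}$, inequality (2) gives statements 1 and 2.

Since also $\prod_i(k_i+1)\le2^k$, it gives
$$2^kk^3=\Omega(n/\log^3s)$$
in case 1, whatever the depth. Either $k\ge\log n$, or $k\le\log s$ and then $k\ge\log n-O(\log\log s)$. Finally, $n/\log^3s\ge n^{1/4}$, so $k=1$ is impossible for large $n$. Hence $S[f]=s$. $\square$

**Example 3** (One Unit Costs as Much as a Square Root)
For $s>n$, apply Lemma 9 with $q=1$ and $B=\lceil\sqrt{s/n}\,\rceil$. It computes every function of size $s$ with at most $\log n+3$ gates of size at most $14\sqrt{ns}$. So if $s$ is even and $\log s=n^{o(1)}$, the function of Theorem 12 satisfies
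$$N_T[f]=(1+o(1))\log n\qquad\text{whenever }14\sqrt{ns}\le T<s .$$
If $s$ is polynomial in $n$ and $14\sqrt{ns}\le T\le s/2$, then for fixed depth $D\ge2$ the number of gates lies between $n^{1/D-o(1)}$ and $O(n^{1/(D-1)})$.

**Example 4** (The Size Must Be Even)
Suppose that $s\ge5$ is odd and $w_1=1$, and put $F=w\cdot x-x_1$. Then $F$ is always even, and
$$f_w(x)=sgn\big(x_1+sgn(F)-sgn(-F)\big).$$
Three gates of size less than $s$ suffice. In particular, majority of an odd number $n\ge5$ of inputs takes at most three gates of size less than $n$. For even $n$, Theorem 12 with $s=n$ shows that it takes at least $\log n-O(\log\log n)$.

## 4 Conclusions

The levels of the hierarchy of [Bohossian 95] are a logarithmic number of gates apart. Passing from size $n^d$ to size $8n^c$, for constants $1<c<d$, costs $(1+o(1))\log n$ gates for each carry of the schoolbook method, in the worst case and for almost all weights. For the explicit functions of even size in Theorem 12, a logarithmic cost arises as soon as any weight is saved.

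Three questions remain. In fixed depth $D$, our exponents $1/D$ and $1/(D-1)$ in Example 3 do not meet. For gates of linear size, $c=1$, the logarithmic factors in Theorem 10 matter, and we have not determined the exact order. Finally, our bounds are asymptotically sharp only for $\log s=n^{o(1)}$, so the cost of simulating a gate with exponential weights remains open.
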